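\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\none}{n_{\mathrm{one}}}
\newcommand{\nseq}{n_{\mathrm{seq}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\diam}{\mathrm{diam}}

\title{User-Level Local Privacy in One Round\\ via the Gaussian Kernel Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under user-level local differential privacy, each user holds $m$ samples and must protect all of them at once. The standard protocols exploit the extra samples through interaction: they first locate the answer and then refine it. We determine how many users are needed without interaction, for estimating the mean of a bounded vector that is known to lie in an arbitrary set $\Theta$. For $\eps\le1$ the answer is, up to constants, $\eps^{-2}$ times the largest ratio between the log-size of a packing of $\Theta$ and its squared diameter in the Gaussian kernel distance of bandwidth $1/\sqrt m$. One bit per user attains this bound, through an unbiased Fourier feature that preserves the kernel distance at all scales. We also determine how much interaction can help. For the Euclidean ball it saves only a constant factor. In general it saves at most a factor $O(m)$, and for some $\Theta$ two rounds save a factor $\Omega(m)$.
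\end{abstract}

\section{Introduction}

Local differential privacy allows a server to learn from users who do not trust it, since each user randomizes their own data before sending it. Usually a user holds many records, and the guarantee should cover all of them together. This is called \emph{user-level} privacy. The basic task, which underlies distribution estimation, query release and gradient methods, is to estimate a mean.

Let $\B$ be the Euclidean unit ball of $\R^d$ and let $\Theta\subset\B$ be a known nonempty set. An unknown distribution $P$ on $\B$ has mean $\mu\in\Theta$. Each of $n$ users holds a batch of $m$ independent samples from $P$, and sends one message through an \emph{$\eps$-private} channel $W$. That is, $W(A\mid x)\le e^\eps W(A\mid x')$ for all events $A$ and all batches $x,x'\in\B^m$. Messages may lie in any standard Borel space. In a \emph{one-round} protocol, each user's channel may depend only on public randomness. In a \emph{sequential} protocol it may also depend on earlier messages. Let $\none(\Theta,\alpha)$ and $\nseq(\Theta,\alpha)$ be the fewest users with which these protocols achieve $\|\hat\theta-\mu\|\le\alpha$ with probability at least $9/10$, for every such $P$.

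However, the extra samples are not easy to use. A user's average is within about $1/\sqrt m$ of $\mu$, but the channel has to hide every point of $\B$, so averaging alone does not reduce the noise. The usual remedy spends one round locating $\mu$, and a second round adding noise only at the scale $1/\sqrt m$. This makes some users wait for others, and it is unavailable when reports are collected once and analyzed later.

So we would like a fixed map that has bounded norm everywhere, yet magnifies every small distance by $\sqrt m$. Chen and Phillips~\cite{CP17} showed that the random Fourier features of Rahimi and Recht~\cite{RR07} combine these two properties. The features have unit norm, and they preserve the Gaussian kernel distance
\[
D_K(x,y)=\sqrt{2-2e^{-\|x-y\|^2/2\sigma^2}}
\]
with \emph{relative} error, however close $x$ and $y$ are. For $\sigma=1/\sqrt m$, this distance is within a factor $\sqrt2$ of $\kappa(\|x-y\|)$, where
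\[
\kappa(r)=\min\{1,\sqrt m\,r\}.
\]
In this paper we turn their idea into a private protocol, and we show that no one-round protocol can do better. Throughout, $\eps\in(0,1]$, and $c,C$ are positive absolute constants that may change from line to line.

\subsection{Existing Bounds for User-Level Local Privacy}

For sequential protocols, the minimax error is known for several specific models:
\begin{itemize}
\item squared error $d/(nm\eps^2)$, up to logarithmic factors and a term exponentially small in $n\eps^2/d$, for a mean in the ball~\cite{GDD22,BS23,KBY24};
\item $\ell_1$ error of order $d/\sqrt{nm\eps^2}$, given enough users, for a distribution on $d$ symbols~\cite{ALS23};
\item squared $L_2$ error $(nm\eps^2)^{-s/(s+1)}+(n\eps^2)^{-2s}$, up to logarithmic factors, for a density of Sobolev smoothness $s$~\cite{KBY24}.
\end{itemize}
For a single coordinate, the locating and refining stages can be run in parallel using Gray codes or interleaved grids~\cite{JKMW19,CW24,ACLST21}; see also~\cite{ALS23}. So one round is not new for scalars, or for problems that split into scalars. Under privacy, these constructions lose logarithmic factors in the error or in the number of users they require, and they do not adapt to a general $\Theta$.

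Interaction is known to help for other locally private tasks with one sample per user~\cite{KLNRS11,JMNR19,ACST22}. For the problem above, we know of no earlier characterization of the one-round complexity when $m>1$, and of no lower bound that separates one round from two.

\subsection{Our Results}

Call a set \emph{$\alpha$-separated} if its pairwise distances are at least $\alpha$. Define
\[
\Lambda(\Theta,\alpha)=\sup\left\{\frac{\ln|S|}{\kappa(\diam\,S)^2}\;:\;S\subset\Theta\text{ is $\alpha$-separated},\ |S|\ge2\right\},
\]
with $\Lambda=0$ if there is no such $S$. Our main result is that this quantity governs one-round protocols.

\begin{theorem}\label{thm:main}
For all $d,m\ge1$, $\alpha>0$ and $\Theta\subset\frac12\B$,
\[
c\,\Lambda(\Theta,3\alpha)/\eps^2\;\le\;\none(\Theta,\alpha)\;\le\;C\,\Lambda(\Theta,c\alpha)/\eps^2 .
\]
The upper bound holds for every $\Theta\subset\B$. It uses one bit per user, and the users need not know $\Theta$.
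\end{theorem}

The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. The lower bound keeps $\Theta$ away from the unit sphere because a mean on the sphere forces $P$ to be a point mass.

In Sections~\ref{sec:lowD} and~\ref{sec:inter} we compare one round with many. For the ball there is no loss, not even a logarithmic one.

\begin{theorem}\label{thm:ball}
If $\frac12\B\subset\Theta\subset\B$ and $\alpha\le1/36$, then $\none(\Theta,\alpha)$ and $\nseq(\Theta,\alpha)$ are both of order
$\frac{d}{\eps^2}\left(\frac1{m\alpha^2}+\ln\frac1\alpha\right)$.
\end{theorem}

For other sets, interaction is necessary, and we find the largest possible gap.

\begin{theorem}\label{thm:gap}
(a) For $\Theta\subset\frac12\B$ and $n=\nseq(\Theta,\alpha)$, we have $\none(\Theta,C\alpha)\le Cn\cdot\min\{m,\eps^2n\}$.

(b) Let $d,m\ge2$, $\Theta=\{e_1/m,\dots,e_d/m\}$ and $\alpha\le1/(3m)$. Then $\none(\Theta,\alpha)\ge c\,m\ln d/\eps^2$, while two rounds recover $\mu$ exactly, with probability at least $9/10$, from $O((\ln d+m\ln^3m)/\eps^2)$ users.
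\end{theorem}

Taking $\ln d\approx m\ln^3m$ shows that the factor $m$ in (a) is tight, and that the factor $\eps^2n$ is tight up to logarithms. At $m=1$ there is no gap, so the separation is specific to user-level privacy.

\subsection{Implications in Private Learning and Data Analysis}\label{sec:impl}

Each of the following bounds uses one round and one bit per user. They are derived in Section~\ref{sec:lowD}.

\paragraph{Discrete distributions.}
A distribution on $d$ symbols can be learned to $\ell_1$ error $\beta\le1$ from $O(\eps^{-2}(d^2/(m\beta^2)+d\ln(2/\beta)))$ users. The first term is the sequential minimax rate of~\cite{ALS23}, and no side condition on $n$ is needed.

\paragraph{Smooth densities.}
A density of Sobolev smoothness $s$ on $[0,1]$ can be learned to squared $L_2$ error $O((nm\eps^2)^{-s/(s+1)}+(n\eps^2)^{-2s})$. This is the rate of~\cite{KBY24} without the interaction and without the logarithmic factors.

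\paragraph{Sparse means.}
If $\Theta$ is the set of $s$-sparse vectors in $\frac12\B$ and $\alpha\le1/36$, then $\none$ is of order $\frac{s}{\eps^2}\big((1+\frac1{m\alpha^2})\ln\frac{ed}{s}+\ln\frac1\alpha\big)$.

\paragraph{Query release.}
Any number of $[-1,1]$-valued linear queries on a universe of size $U$ can be answered to root mean square error $\alpha\le1$ from $O\big(\frac{\ln U}{\eps^2\alpha^2}(1+\frac1{m\alpha^2})\big)$ users. For $m=1$ this is the bound of the local projection mechanism~\cite{BBNS19}.

\section{Basic Bounds and an Unbiased Fourier Feature}\label{sec:basic}

The obvious feature of a batch with average $\bar x$ is $e^{i\langle\omega,\bar x\rangle}$. Its expectation depends on all moments of $P$, and skewness shifts its phase by an amount that does not shrink with $n$. We therefore replace the exponential by a product of linear factors, a device familiar from McLeish's proof of the martingale central limit theorem~\cite{McL74}.

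Let $\mathcal H$ be the space of complex polynomials of degree at most $m$ in $g\in\R^d$. It is a finite-dimensional real Hilbert space under $\langle f,h\rangle=\mathrm{Re}\,\E[f(g)\overline{h(g)}]$, where $g\sim\mathcal N(0,I_d)$. With $\gamma=1/(2\sqrt m)$, define
\[
\Phi(x_1,\dots,x_m)(g)=\prod_{l=1}^m\big(1+i\gamma\langle g,x_l\rangle\big),
\qquad
\phi(\mu)(g)=\big(1+i\gamma\langle g,\mu\rangle\big)^m .
\]
By independence, $\E[\Phi(X_1,\dots,X_m)]=\phi(\mu)$ for \emph{every} $P$ with mean $\mu$. The next lemma shows that the two properties from~\cite{CP17} survive this change, up to constant factors.

\begin{lemma}\label{lem:embed}
We have $\|\Phi(x)\|^2\le\sqrt2$ for all $x\in\B^m$. There is an absolute constant $c_0\in(0,1)$ such that for all $\mu,\nu\in\B$,
\[
c_0\,\kappa(\|\mu-\nu\|)\le\|\phi(\mu)-\phi(\nu)\|\le3\,\kappa(\|\mu-\nu\|).
\]
\end{lemma}

\begin{proof}
By $1+t\le e^t$ and convexity,
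\[
|\Phi(x)(g)|^2\le\exp\Big(\frac1{4m}\sum_l\langle g,x_l\rangle^2\Big)\le\frac1m\sum_l e^{\langle g,x_l\rangle^2/4}.
\]
Each exponential on the right has mean at most $\sqrt2$. This proves the first claim, and also $\|\phi(\mu)-\phi(\nu)\|\le3$.

The derivative of $\phi$ at $\mu\in\B$ in a unit direction $u$ has squared modulus at most $\frac m4\langle g,u\rangle^2e^{\langle g,\mu\rangle^2/4}$. The weight $e^{\langle g,\mu\rangle^2/4}$ has mean at most $\sqrt2$, and after normalization it turns $g$ into a centered Gaussian with covariance at most $2I$. So the derivative has squared norm at most $\frac m4\cdot2\sqrt2\le m$. This proves the upper bound.

For the lower bound we may assume $d\ge2$, by adding a coordinate. Write the projection of $g$ onto a plane through $0,\mu,\nu$ as $\rho u$. Here $u$ is uniform on the unit circle, and $\rho$ is independent of $u$ with density $\rho e^{-\rho^2/2}$. Fix $u$, put $a=\langle u,\mu\rangle$ and $b=\langle u,\nu\rangle$, and suppose by symmetry that $a>b$. Both $\phi(\mu)(g)$ and $\phi(\nu)(g)$ have modulus at least $1$, and projection onto the unit disk does not increase distances. Hence
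\[
|\phi(\mu)(g)-\phi(\nu)(g)|^2\ge2-2\cos\psi(\rho),
\qquad
\psi(\rho)=m\big(\arctan(\gamma\rho a)-\arctan(\gamma\rho b)\big).
\]
We have $\psi'(\rho)=m\gamma\,(h(a)-h(b))$, where $h(t)=t/(1+\gamma^2\rho^2t^2)$. For $\rho,|t|\le1$, the number $z=\gamma^2\rho^2t^2$ is at most $1/4$, so $h'(t)=(1-z)/(1+z)^2\in[1/3,1]$. Thus $L/3\le\psi'\le L$ on $[0,1]$, where $L=\sqrt m\,(a-b)/2$. In particular $\psi$ maps $[1/2,1]$ onto an interval of length $\ell\ge L/6$, and a change of variables gives
\[
\int_{1/2}^1(1-\cos\psi(\rho))\,d\rho\;\ge\;\frac{\ell-2|\sin(\ell/2)|}{L}\;\ge\;\frac{c\min\{\ell,\ell^3\}}{L}\;\ge\;c\min\{1,L^2\}.
\]
The density of $\rho$ exceeds $0.4$ on $[1/2,1]$, and $|a-b|\ge\|\mu-\nu\|/\sqrt2$ with probability $1/2$ over $u$. Taking expectations completes the proof.
\end{proof}

\paragraph{Basic bounds for private channels.}
The following estimates are standard~\cite{DJW18,ACST23}. Let $W$ be $\eps$-private, and let $R$ be its output law under some input distribution. Then $W(\cdot\mid x)$ has a density $w(\cdot\mid x)$ with respect to $R$, with values in $[e^{-\eps},e^\eps]$. In particular $(w-1)^2\le3\eps^2$. For input laws $Q,P_1,\dots,P_k$, put $\delta_j(y)=\E_{P_j}w(y\mid x)-\E_Qw(y\mid x)$. Then
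\begin{equation}\label{eq:tv}
\delta_j(y)^2\le12\eps^2\,\TV(P_j,Q)^2 .
\end{equation}
Suppose further that the functions $L_j=dP_j/dQ-1$ are orthogonal in $L_2(Q)$, with squared norms at most $\chi$. Since $\delta_j=\E_Q[(w-1)L_j]$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{j=1}^k\delta_j(y)^2\le3\eps^2\chi .
\end{equation}

We use two further facts repeatedly. The $\KL$ divergence is at most the $\chi^2$ divergence. The mutual information $I(\theta;Y)$ is at most the average $\KL$ divergence from the law of $Y$ given $\theta$ to any fixed law.

Finally, let $\theta$ be uniform on a $3\alpha$-separated set $S$ with $|S|\ge2$. An estimate within $\alpha$ of $\theta$ identifies it. If the transcript $Y$, including the public randomness, yields such an estimate with probability $9/10$, then Fano's inequality gives
\begin{equation}\label{eq:fano}
I(\theta;Y)\ge0.9\ln|S|-0.33\ge0.4\ln|S| .
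\end{equation}

\begin{lemma}\label{lem:pack}
Let $S\subset\Theta\subset\frac12\B$ be $3\alpha$-separated with diameter $r>0$. Then $n=\nseq(\Theta,\alpha)$ satisfies $\ln|S|\le Cn\eps^2\min\{1,m^2r^2\}$.
\end{lemma}

\begin{proof}
Fix $\theta_0\in S$ and let $\lambda=\min\{1,2r\}$. For $\theta\in S$, let $P_\theta$ put mass $\lambda$ on $\theta_0+(\theta-\theta_0)/\lambda\in\B$ and the rest on $\theta_0$. Its mean is $\theta$, and $\TV(P_\theta^m,P_{\theta_0}^m)\le\min\{1,2mr\}$. Apply \eqref{eq:tv} to each user's channel given the past, with $R$ its output law under $P_{\theta_0}^m$. By the chain rule, the transcripts under $P_\theta$ and $P_{\theta_0}$ have $\KL$ divergence at most $48n\eps^2\min\{1,m^2r^2\}$. Now use \eqref{eq:fano}.
\end{proof}

\paragraph{Roadmap.}
When $r$ is at least of order $1/\sqrt m$, the kernel distance is constant and Lemma~\ref{lem:pack} is already the lower bound we want. For smaller $r$ we must replace $m^2r^2$ by $mr^2$. Theorem~\ref{thm:gap}(b) shows that this is false for sequential protocols, so the proof has to use the absence of interaction. We give that proof next, and then use Lemma~\ref{lem:embed} to match it.

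\section{Lower Bounds for One Round on Small Distances}\label{sec:lower}

We hide the true mean among $k$ random candidates. All candidates appear in the data with random signs, and only the sign of the true one is biased. A user may see every candidate, but can barely tell which one matters.

The main step splits each message into two parts. The first part does not depend on which candidate is true, so its information is shared equally among all $k$, as in the one-way index problem~\cite{KNR99}. The second part does depend on the true candidate, but is very close to pure noise.

\begin{lemma}\label{lem:decoy}
Let $S\subset\Theta\subset\frac12\B$ be $3\alpha$-separated with diameter $r$, where $0<mr^2\le1/200$. Then $n=\none(\Theta,\alpha)$ satisfies $\ln|S|\le Cn\eps^2mr^2$.
\end{lemma}

\begin{proof}
\textbf{The instance.} Let
\[
k=\left\lfloor\min\left\{\frac1{2r},\frac1{200mr^2}\right\}\right\rfloor\ge1,\qquad\tau=2rk\le1 .
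\]
Fix $\theta_0\in S$. Draw $v=(v_1,\dots,v_k)$ uniformly from $S^k$, and draw $J$ uniformly from $[k]$, independently of $v$. A label $(u,\xi)\in[k]\times\{\pm1\}$ produces the sample
\[
X=\theta_0+\xi\,\frac{v_u-\theta_0}{2r}\in\B .
\]
Under hypothesis $j$, the label $(u,\xi)$ has probability $(1+\tau\xi\mathbf 1[u=j])/(2k)$. The mean of $X$ is then $\theta_0+\frac\tau k\cdot\frac{v_j-\theta_0}{2r}=v_j$. We run the protocol under hypothesis $J$. Its mean $v_J$ is uniform on $S$, so by \eqref{eq:fano} it suffices to bound the information that the messages carry about $v_J$. Condition on the public randomness. This fixes all the channels, independently of $(v,J)$.

\textbf{One user.} Let $Q$ be the uniform law on $m$ labels, and let $P_j$ be their law under hypothesis $j$. For this user's channel, let $R$ be the output law when $v$ is random and the labels follow $Q$. With respect to $R$, write $q_v$ for the output density given $v$ under $Q$, and $q_v+\delta_{v,j}$ for the output density given $v$ under $P_j$.

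A direct computation gives $\E_Q[\frac{dP_j}{dQ}\frac{dP_{j'}}{dQ}]=(1+\mathbf 1[j=j']\tau^2/k)^m$. So for each fixed $v$ we may apply \eqref{eq:bessel}, with the labels as input and $\chi=(1+4r^2k)^m-1$. Since $4mr^2k\le1/50$, we have $\chi\le5mr^2k$ and $3\chi\le3(e^{1/50}-1)\le1/16$. Therefore, pointwise,
\begin{equation}\label{eq:delta}
|\delta_{v,j}|\le\frac14,\qquad\frac1k\sum_{j=1}^k\delta_{v,j}^2\le15\eps^2mr^2 .
\end{equation}

We also claim that for $R$-almost every message $y$,
\begin{equation}\label{eq:var}
\E_v\,(q_v(y)-1)^2\le3\eps^2p,\qquad\text{where }p=\min\{1,m/k\}.
\end{equation}
For fixed labels $(u_l,\xi_l)_{l\le m}$, view $F=w(y\mid X_1,\dots,X_m)-1$ as a function of the independent variables $v_1,\dots,v_k$. Let $F=\sum_{A\subset[k]}F_A$ be its orthogonal (Hoeffding) decomposition. For $A\ne\emptyset$, the component $F_A$ vanishes unless $A\subset\{u_1,\dots,u_m\}$, an event of $Q$-probability at most $p$. By Cauchy--Schwarz, $\|\E_QF_A\|^2\le p\,\E_Q\|F_A\|^2$, where the norms are in $L_2$ of the law of $v$. Now $q_v(y)-1=\E_QF$ has mean zero over $v$, by the choice of $R$. Summing over $A\neq\emptyset$ and using $F^2\le3\eps^2$ proves \eqref{eq:var}.

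\textbf{Splitting the message.} We have
\[
q_v+\delta_{v,j}=\frac34\cdot\frac{4q_v-1}3+\frac14\cdot(1+4\delta_{v,j}).
\]
Both $(4q_v-1)/3$ and $1+4\delta_{v,j}$ are probability densities, by $q_v\ge1/e$ and \eqref{eq:delta}. Given $(v,J)$, draw for each user $i$ a message $Y_i'$ from the first density and a message $Y_i''$ from the second with $j=J$, all independently. Keeping $Y'_i$ with probability $3/4$ and $Y''_i$ otherwise reproduces the law of the true messages $Y$. Since $v_J$ is independent of $J$,
\[
I(v_J;Y)\le I(v_J;Y',Y''\mid J)=I(v_J;Y'\mid J)+I(v_J;Y''\mid Y',J).
\]

We bound both terms by comparing with the product of the users' laws $R$. For the first term, $J$ is independent of $(v,Y')$, and the $v_j$ are independent of each other. So by \eqref{eq:var},
\[
I(v_J;Y'\mid J)=\frac1k\sum_jI(v_j;Y')\le\frac1kI(v;Y')\le\frac nk\cdot\frac{16}9\cdot3\eps^2p .
\]
Either $k\ge1/(4r)$, so that $m/k^2\le16mr^2$, or $k\ge1/(400mr^2)$. In both cases $p/k\le400mr^2$.

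For the second term, $Y''$ is independent of $Y'$ given $(v,J)$. So by \eqref{eq:delta},
\[
I(v_J;Y''\mid Y',J)\le I(v,J;Y'')\le n\cdot16\cdot15\eps^2mr^2 .
\]
Both terms are $O(n\eps^2mr^2)$. Averaging over the public randomness and applying \eqref{eq:fano} completes the proof.
\end{proof}

Use Lemma~\ref{lem:decoy} when $mr^2\le1/200$. Otherwise use Lemma~\ref{lem:pack} together with $\none\ge\nseq$. In both cases $\ln|S|\le C\none\eps^2\kappa(r)^2$, which is the lower bound in Theorem~\ref{thm:main}.

\section{Upper Bounds for One Round and Any Set of Means}\label{sec:upper}

\paragraph{The message.}
Each user applies a one-bit form of the Euclidean mechanism of Duchi, Jordan and Wainwright~\cite{DJW18} to the feature of their batch. Let $\eta=\tanh(\eps/2)$, and let $Z_1,\dots,Z_n$ be independent public standard Gaussian vectors in $\mathcal H$. User $i$ computes $z_i=\Phi(X_1,\dots,X_m)$ and sends $Y_i\in\{\pm1\}$ with
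\[
\E[Y_i\mid z_i,Z_i]=\eta\cdot\tfrac12\|z_i\|\cdot\mathrm{sign}\langle Z_i,z_i\rangle .
\]
Since $\|z_i\|\le2$, each value has probability between $(1-\eta)/2$ and $(1+\eta)/2$. So the channel is $\eps$-private.

The server forms $\hat z=\frac{\sqrt{2\pi}}{n\eta}\sum_iY_iZ_i$. From $\E[Z\,\mathrm{sign}\langle Z,z\rangle]=\sqrt{2/\pi}\,z/\|z\|$ we get $\E\hat z=\phi(\mu)$. For a fixed unit vector $u\in\mathcal H$, the variables $Y_i\langle Z_i,u\rangle$ are independent, and each has the absolute value of a standard Gaussian. They are thus subgaussian with an absolute constant, and for all $t>0$,
\begin{equation}\label{eq:subg}
\Pr[\langle\hat z-\phi(\mu),u\rangle\ge t]\le e^{-cn\eps^2t^2}.
\end{equation}
The dimension of $\mathcal H$ does not appear.

\paragraph{Net argument.}
The server returns the point of a net whose feature is closest to $\hat z$. As in the classical analysis of estimators on nets~\cite{Bir83}, we weigh the number of net points at each distance against the probability of choosing one of them. The relative error in Lemma~\ref{lem:embed} lets us do this at every distance.

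\begin{theorem}\label{thm:upper}
There are absolute constants $C_1,C_2,c$ such that the following holds. If $\Theta\subset\B$ and $n\ge C_1\Lambda(\Theta,\alpha)/\eps^2$, then a one-round protocol with one bit per user returns $\hat\theta\in\Theta$ with
\[
\Pr[\|\hat\theta-\mu\|>t]\le\tfrac1{10}\,e^{-cn\eps^2\kappa(t)^2}\qquad\text{for all }t\ge C_2\alpha .
\]
\end{theorem}

\begin{proof}
Let $A=12/c_0$ and $C_2=2A$. If $A\alpha>1$, then $t>2$ and any output in $\Theta$ will do. Otherwise each user keeps only $m'=\min\{m,\lfloor(A\alpha)^{-2}\rfloor\}\ge1$ samples, and we define $\Phi$ and $\phi$ with $m'$ in place of $m$. Put $\kappa'(r)=\min\{1,\sqrt{m'}r\}$. For $r\ge A\alpha$ we have
\begin{equation}\label{eq:kappa}
\kappa'(r)\ge A\sqrt{m'}\,\alpha,\qquad\kappa'(r)^2\ge\kappa(r)^2/2 .
\end{equation}
Let $S$ be a maximal $\alpha$-separated subset of $\Theta$, and let $\hat\theta$ minimize $\|\hat z-\phi(\theta)\|$ over $\theta\in S$. Choose $\theta_1\in S$ within $\alpha$ of $\mu$. List $S$ as $\theta_1,\theta_2,\dots$ in nondecreasing order of $r_j=\|\theta_j-\theta_1\|$.

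Fix $j$ with $r_j\ge A\alpha$, and let $u=\phi(\theta_j)-\phi(\theta_1)$. By Lemma~\ref{lem:embed} and \eqref{eq:kappa},
\[
\|u\|\ge c_0\kappa'(r_j)\ge12\sqrt{m'}\,\alpha\ge4\|\phi(\mu)-\phi(\theta_1)\| .
\]
If $\hat\theta=\theta_j$, then $\langle\hat z-\phi(\theta_1),u\rangle\ge\|u\|^2/2$, and hence $\langle\hat z-\phi(\mu),u/\|u\|\rangle\ge\|u\|/4$. By \eqref{eq:subg} and \eqref{eq:kappa}, this has probability at most $e^{-2N\kappa(r_j)^2}$, where $N=cn\eps^2$.

The points $\theta_1,\dots,\theta_j$ are $\alpha$-separated and have diameter at most $2r_j$. So $\ln j\le4\Lambda(\Theta,\alpha)\kappa(r_j)^2$. Choose $C_1$ so that $N\ge16\Lambda(\Theta,\alpha)$, which gives $e^{-N\kappa(r_j)^2}\le j^{-4}$. If $\|\hat\theta-\mu\|>t\ge2A\alpha$, then $\hat\theta=\theta_j$ for some $j\ge2$ with $r_j\ge t/2\ge A\alpha$. The probability of this is at most
\[
e^{-N\kappa(t/2)^2}\sum_{j\ge2}j^{-4}\le\tfrac1{10}\,e^{-N\kappa(t)^2/4}.\qedhere
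\]
\end{proof}

Taking $t=C_2\alpha$ and rescaling $\alpha$ completes the proof of Theorem~\ref{thm:main}.

\section{Upper Bounds for Low Dimensions and Entropy}\label{sec:lowD}

Let $H(\alpha)$ be the logarithm of the largest size of an $\alpha$-separated subset of $\Theta$.

\begin{lemma}\label{lem:dim}
If $\Theta\subset\B\subset\R^d$, then $\Lambda(\Theta,\alpha)\le H(\alpha)+2d/(m\alpha^2)$. For $\alpha\le1$, also $H(\alpha)\le d\ln(3/\alpha)$.
\end{lemma}

\begin{proof}
By comparing volumes, an $\alpha$-separated set $S$ of diameter $r\ge\alpha$ has $\ln|S|\le d\ln(1+2r/\alpha)\le2dr^2/\alpha^2$. Now use $\kappa(r)^{-2}\le1+1/(mr^2)$. The second claim is the same volume comparison in $\B$.
\end{proof}

This gives the upper bound in Theorem~\ref{thm:ball}. The term $d\ln(1/\alpha)$ plays the role of the $d\log\mathcal M$ features that Chen and Phillips need on a domain of diameter $\mathcal M$. For the ball we can also bound the expected error, and make the protocol efficient.

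\begin{corollary}\label{cor:mse}
For $\Theta=\B$ and all $n,m,d\ge1$, a one-round protocol with one bit per user has
\[
\E\|\hat\theta-\mu\|^2\le C\Big(\frac d{nm\eps^2}+e^{-cn\eps^2/d}\Big).
\]
Given a fixed matrix depending only on $d$, it can be run in time polynomial in $n,m,d$.
\end{corollary}

\begin{proof}
Let $N=n\eps^2/C_1$ and $\alpha=\max\{3e^{-N/(2d)},2\sqrt{d/(mN)}\}$. If $\alpha>1$, output $0$. Otherwise Lemma~\ref{lem:dim} gives $\Lambda(\B,\alpha)\le N$. Integrating the tail in Theorem~\ref{thm:upper} over $t\le2$ bounds the expected squared error by $C(\alpha^2+1/(nm\eps^2)+e^{-cn\eps^2})$, as required.

For $d=1$ this protocol is efficient: $\mathcal H$ has real dimension at most $2(m+1)$, with the Hermite polynomials as a basis, and the net has $O(\sqrt{nm})$ points. For larger $d$ we use Kashin's representation~\cite{LV10}. It provides a matrix $M\in\R^{d\times2d}$ with orthonormal rows, such that every $x\in\B$ equals $Ma$ for some $a$ with $\|a\|_\infty\le C/\sqrt d$. Users find such an $a$ for each sample by linear programming. If $n<2d$, output $0$. Otherwise estimate each coordinate of $\E a$ by the scalar protocol, with $\lfloor n/(2d)\rfloor$ users. Each coordinate has expected squared error at most $\frac Cd(\frac d{nm\eps^2}+e^{-cn\eps^2/d})$. Sum over the coordinates and apply $M$, which has norm $1$.
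\end{proof}

\paragraph{The bounds of Section~\ref{sec:impl}.}
For a discrete distribution, encode symbol $j$ as $e_j$, so that $\Theta$ is the simplex. Euclidean error $\alpha=\beta/\sqrt d$ gives $\ell_1$ error $\beta$. Euclidean balls of radius $\alpha/2$ around points of the simplex have volume at least $(\beta/d)^d$. They lie in the $\ell_1$ ball of radius $3/2$, which has volume $3^d/d!$. So $H(\alpha)\le d\ln(3e/\beta)$, and Lemma~\ref{lem:dim} applies.

For a density $f=\sum_jf_jh_j$ in the trigonometric basis with $\sum_jj^{2s}f_j^2=O(1)$, keeping $d=\lceil\beta^{-1/s}\rceil$ terms costs $O(\beta)$ in $L_2$. Encode a point $x$ as $(h_j(x))_{j\le d}/\sqrt{2d}\in\B$, and take $\alpha=\beta/\sqrt{2d}$. The Sobolev ellipsoid has entropy $O(\beta^{-1/s})$ at scale $\beta$~\cite[Chapter 5]{Wai19}, so $H(\alpha)=O(d)$. By Lemma~\ref{lem:dim}, $O(\eps^{-2}(\beta^{-1/s}+\beta^{-2-2/s}/m))$ users give error $O(\beta)$. Here the constants depend on $s$ and on the Sobolev radius.

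For sparse means, split a separated set of diameter $r$ among the $\binom ds$ coordinate subspaces. This gives $\ln|S|\le s\ln(ed/s)+s\ln(1+2r/\alpha)$, and the upper bound follows as in Lemma~\ref{lem:dim}. For the lower bound use two packings. One is a maximal $3\alpha$-separated set in an $s$-dimensional ball of radius $1/2$. The other is the standard Gilbert--Varshamov family of $e^{cs\ln(ed/s)}$ unit $s$-sparse vectors at mutual distance at least $1/2$, scaled by $6\alpha$.

For $d$ queries, encode a record by its vector of answers divided by $\sqrt d$. Then $\Theta$ is the convex hull of $U$ points of $\B$. By random sampling, each point of $\Theta$ is within $\alpha/3$ of an average of $\lceil9/\alpha^2\rceil$ of them. So $H(\alpha)=O(\alpha^{-2}\ln U)$, and we use $\Lambda(\Theta,\alpha)\le H(\alpha)/\kappa(\alpha)^2$.

\section{Lower Bounds for Many Rounds, and a Separation}\label{sec:inter}

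We first need a sequential lower bound for cubes. It is a standard Assouad argument~\cite{ACST23,ALS23}, included for completeness.

\begin{lemma}\label{lem:cube}
Let $u_1,\dots,u_k$ be orthonormal. Suppose $\Theta\subset\frac12\B$ contains $\theta_\zeta=\theta_0+\frac\rho{\sqrt k}\sum_j\zeta_ju_j$ for all $\zeta\in\{\pm1\}^k$, where $\rho\ge4\alpha$ and $m\rho^2\le1/16$. Then $\nseq(\Theta,\alpha)\ge ck/(\eps^2m\rho^2)$.
\end{lemma}

\begin{proof}
Let $\tau=2\rho\le1/2$. Let $P_\zeta$ be the law of $\theta_0+\frac1{2\sqrt k}\sum_j\xi_ju_j\in\B$, where the $\xi_j$ are independent signs with means $\tau\zeta_j$. Its mean is $\theta_\zeta$. Write $\zeta^j$ for $\zeta$ with sign $j$ flipped, and $T_\zeta$ for the law of the transcript.

Under $P_\zeta^m$, the likelihood ratios of the laws $P_{\zeta^j}^m$ are independent. So \eqref{eq:bessel} holds with $\chi=(1+\frac{4\tau^2}{1-\tau^2})^m-1=O(m\rho^2)$. For a user's channel given the past, let $R$ be its output law under $P_\zeta^m$. The $\KL$ divergence from $R$ to the output law under $P^m_{\zeta^j}$ is at most $\int\delta_j^2/(1+\delta_j)\,dR\le e\int\delta_j^2\,dR$. In the chain rule, the past is drawn from $T_\zeta$ for every $j$. Hence
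\[
\sum_{j=1}^k\KL(T_\zeta\,\|\,T_{\zeta^j})\le Cn\eps^2m\rho^2 .
\]

Guess $\zeta_j$ by the sign of $\langle\hat\theta-\theta_0,u_j\rangle$. An estimate within $\alpha\le\rho/4$ gets at most $k/16$ signs wrong. So the expected fraction of wrong signs is at most $1/16+1/10<1/4$. The average of $\TV(T_\zeta,T_{\zeta^j})$ over $\zeta$ and $j$ is therefore at least $1/2$. By Pinsker's inequality the average $\KL$ divergence is also at least $1/2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
It remains to prove the lower bound on $\nseq$, and we may take $\Theta=\frac12\B$. A maximal $3\alpha$-separated set has at least $(6\alpha)^{-d}\ge\alpha^{-d/2}$ points. So Lemma~\ref{lem:pack} gives the term $d\ln(1/\alpha)$. If $m\alpha^2>1/256$, this term dominates up to a constant. Otherwise Lemma~\ref{lem:cube}, with $k=d$ and $\rho=4\alpha$, gives the term $d/(m\alpha^2)$.
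\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(a)]
Let $S\subset\Theta$ be $8\alpha$-separated with diameter $r>0$. Lemma~\ref{lem:pack} gives both $\ln|S|\le Cn\eps^2m\,\kappa(r)^2$ and $\ln|S|\le Cn\eps^2$. We also have $\kappa(r)^{-2}\le Cn\eps^2$. If $mr^2\le1/4$, this is Lemma~\ref{lem:cube} with $k=1$ and $\rho=r/2$. Otherwise it follows from $\ln2\le\ln|S|\le Cn\eps^2$. Hence $\Lambda(\Theta,8\alpha)\le Cn\eps^2\min\{m,n\eps^2\}$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\paragraph{Where a second round helps.}
The instance of Section~\ref{sec:lower} is hard because users cannot tell which candidate to describe. A first round can learn a short fingerprint of the true candidate, and then every user knows where to spend their message.

\begin{proof}[Proof of Theorem~\ref{thm:gap}(b)]
The set $\Theta$ is $3\alpha$-separated and has $\kappa(\diam\,\Theta)^2=2/m$. So the lower bound follows from Theorem~\ref{thm:main}. For the upper bound, let $\mu=e_{j^*}/m$.

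\textbf{Short lists.} A user with batch sum $V=X_1+\dots+X_m$ forms the list $\mathcal L=\{j:|V_j|\ge1/2\}$. Since $\|V\|\le m$, we have $|\mathcal L|\le4m^2$. The variable $V_{j^*}-1$ is a sum of independent centered terms bounded by $2$. If its variance is $\nu$, then its fourth moment is at most $3\nu^2+4\nu$. So $\E V_{j^*}^2=1+\nu$ and $\E V_{j^*}^4\le8(1+3\nu^2+4\nu)\le24(1+\nu)^2$. The Paley--Zygmund inequality gives $\Pr[j^*\in\mathcal L]\ge\frac9{16}\cdot\frac1{24}\ge\frac1{50}$.

\textbf{Fingerprints.} Draw public uniform vectors $\zeta_1,\dots,\zeta_b\in\{\pm1\}^d$, where $b=\lceil\log_2(80000m^2)\rceil$. The fingerprint of $j$ is $(\zeta_1(j),\dots,\zeta_b(j))$. For $x\in\B$ we have $\E_\zeta e^{\langle\zeta,x\rangle^2/4}\le\sqrt2$, and two distinct indices share a fingerprint with probability $2^{-b}$. By Markov's inequality, with probability at least $0.98$ the public vectors satisfy both of the following:
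\begin{enumerate}
\item[(i)] $\E_{X\sim P}\,e^{\langle\zeta_a,X\rangle^2/4}\le150b$ for every $a\le b$;
\item[(ii)] with probability at least $1-1/200$ over a batch, no index in $\mathcal L\setminus\{j^*\}$ has the fingerprint of $j^*$.
\end{enumerate}
Fix such vectors.

\textbf{First round.} The mean of $\langle\zeta_a,X\rangle$ is $\zeta_a(j^*)/m$. By (i), clipping this variable to $[-G,G]$ changes its mean by at most $150b\sup_{y\ge G}ye^{-y^2/4}$. This is at most $1/(2m)$ for some $G\ge1$ with $G=O(\sqrt{\ln m})$. The clipped variable, divided by $G$, therefore lies in $[-1,1]$, and its mean has sign $\zeta_a(j^*)$ and size at least $1/(2mG)$.

Apply Theorem~\ref{thm:upper} and Lemma~\ref{lem:dim} in dimension one, with $t=1/(4mG)$ and net scale $t/C_2$. A group of $O(mG^2\ln(100b)/\eps^2)$ users finds this sign, with failure probability at most $1/(100b)$. So $b$ groups, with $O(m\ln^3m/\eps^2)$ users in total, find the fingerprint of $j^*$ with probability at least $0.99$.

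\textbf{Second round.} The server announces the fingerprint. Each new user $i$ takes the smallest index $u_i\in\mathcal L$ with that fingerprint, if there is one. By (ii), $\Pr[u_i=j^*]\ge3/200$, while $\Pr[u_i=j]\le1/200$ for every other $j$.

What remains is a heavy hitter problem, as in~\cite{BS15}. With a fresh public uniform $\zeta'_i\in\{\pm1\}^d$, user $i$ sends a sign $Y_i$ of mean $\eta\zeta_i'(u_i)$, or a uniform sign if $u_i$ does not exist. This is $\eps$-private, and $\E[Y_i\zeta'_i(j)]=\eta\Pr[u_i=j]$. By Hoeffding's inequality and a union bound over $j$, with $O(\ln d/\eps^2)$ users the maximizer of $\sum_iY_i\zeta_i'(j)$ is $j^*$ with probability at least $0.99$. The total failure probability is at most $0.04$.
\end{proof}

\section{Discussion}

In one round, a user with $m$ samples is worth as much as one private report of the mean in the Gaussian kernel geometry of bandwidth $1/\sqrt m$. Below the bandwidth, $m$ samples do the work of $m$ users. Above it the distance saturates, further samples stop helping, and only the entropy of $\Theta$ matters. This accounts for the phase transition in $m$ found by Kent, Berrett and Yu~\cite{KBY24}, and for one-round protocols it extends that transition to every $\Theta$.

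\subsection{Remark on Relative Error}

Fourier features have been privatized before, because their bounded norm limits sensitivity~\cite{CSH22}. Bounded norm and an additive error guarantee would only locate $\mu$ to within a constant fraction of the bandwidth. Relative error on small distances is what lets the same messages keep refining the estimate as $n$ grows, and so it replaces the second round.

\subsection{Remaining Questions}

Our results assume $\eps\le1$, and our interactive lower bounds are for protocols in which each user speaks once. The protocol for a general $\Theta$ is not efficient, since $\mathcal H$ and the net can both be exponentially large. Corollary~\ref{cor:mse} removes this cost only for the bound on the ball. Finally, Theorem~\ref{thm:gap} determines the worst-case benefit of interaction, but we do not have a formula for $\nseq(\Theta,\alpha)$ for each individual $\Theta$.

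\end{document}
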